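# An entropy threshold for concentration of measure along Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequence of labels seen by a stationary Markov chain when each step reports one of $q$ labels, for instance whether the chain is in a given set. Suppose that the chain is finite and reversible, that its second largest eigenvalue is at most $\lambda$, and that its smallest eigenvalue is bounded away from $-1$. We show that the labels satisfy McDiarmid's inequality, with a constant independent of the number of states, whenever their entropy per step is below an explicit value $h(\lambda)$. For labelings that may vary with time, this threshold is exact on non-bipartite Ramanujan graphs of logarithmic girth, and cannot be raised by 1.6 percent for any $\lambda$. For the visits to a single set, the inequality holds when $\lambda\le 0.83$ and fails for some $\lambda<1$.

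## 1 Introduction

Let $(X_i)$, $i\ge0$, be a stationary irreducible Markov chain on a set $V$ of $N$ states, with transition matrix $P$ and stationary distribution $\pi$. Kahale [10], improving on Gillman [7], bounded the probability that a reversible chain visits a set $A$ too often in $l$ steps. His bound involves only $\pi(A)$ and the second largest eigenvalue. It does not involve $N$, which is typically exponential in the size of the input.

The number of visits is only one statistic of the word $(\chi_A(X_1),\dots,\chi_A(X_l))$. For independent trials, McDiarmid's inequality [16] gives Gaussian tails for every statistic that is Lipschitz in the Hamming distance, such as the distance to a code or the edit distance to a fixed word. We ask whether a spectral gap gives this too, with no dependence on $N$.

More generally, let $\varphi_i:V\to[q]=\{1,\dots,q\}$ be labelings and let $Y_i=\varphi_i(X_i)$, $i\ge 1$. We measure the information in the labels by numbers $\eta,B\ge0$ such that

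$$\sum_{i\in J}H(Y_i)\le \eta|J|+B\quad\text{for every interval }J. \tag{1}$$

Here $H$ is the Shannon entropy, and logarithms are natural. If all the $\varphi_i$ are equal, we can take $\eta=H(Y_1)$ and $B=0$. A function $F:[q]^l\to\mathbb R$ has *differences* $c_1,\dots,c_l$ if changing its $i$th argument changes it by at most $c_i$. Writing $F$ for $F(Y_1,\dots,Y_l)$, we seek the inequality

$$\Pr[F-\mathrm E F\ge t]\le\exp\Big(-\frac{t^2}{C\sum_i c_i^2}\Big)\quad\text{for all } l,\ F \text{ and } t>0. \tag{2}$$

For sums, bounds free of $N$ are well understood [5, 10, 12, 18]. Symmetric functions of the labels and permutation branching programs are studied in [3, 8]. For general $F$, Marton's coupling method [15] gives Eq. 2 with $C$ proportional to the mixing time [17], which is of order $\log N$ on an expander of bounded degree. The bounded differences inequality for expander walks in [20] also involves $\log N$. The inequality of Dedecker and Gouëzel [4] for geometrically ergodic chains has a constant that depends on the chain.

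We show that the answer undergoes a transition, governed by

$$h(\lambda)=\sqrt{1-\lambda^2}\,\log\frac{1+\sqrt{1-\lambda^2}}{1-\sqrt{1-\lambda^2}}.$$

If $P$ is reversible, its nontrivial eigenvalues lie in $[-\lambda_*,\lambda]\subset(-1,1)$, and $\eta<h(\lambda)$, then Eq. 2 holds with $C$ depending only on $\lambda,\lambda_*,\eta,B,q$. For the random walk on a non-bipartite $d$-regular Ramanujan graph, the condition reads

$$\eta<h_d:=\frac{d-2}{d}\log(d-1).$$

If these graphs have logarithmic girth and $\eta>h_d$, then for suitable time-dependent labelings and $l=\Theta(\log N)$, some function with differences 1 has standard deviation of order $l$. Thus the factor $\log N$ in the earlier bounds can be removed below the threshold, and is needed above it. For non-backtracking walks on the same graphs, the threshold is $\log(d-1)$.

The proof follows the conditional law of $X_n$ given $Y_1,\dots,Y_n$. The labels concentrate this law at rate $\eta$. We show that the chain spreads it at any rate below $h(\lambda)$, by carrying Kahale's bound for a chain confined to a small set from $L^2$ to $L^r$ with $r$ near 1. The conditional law therefore returns quickly to a bounded region of $L^r$. These returns replace the regeneration times in the argument of [4].

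The function $h$ is known from random walks on groups. Gouëzel, Mathéus and Maucourant [9] proved that it bounds the asymptotic entropy of a symmetric walk from below in terms of the spectral radius, improving bounds of Avez [1] and Ledrappier [11]. The number $h_d$ also determines the mixing time of Ramanujan graphs [13].

Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats non-reversible chains, the limit of small eigenvalues, and the mixing of the labels. Section 5 gives the counterexamples.

## 2 Preliminaries

Norms $\|\cdot\|_r$ and the scalar product $\langle\cdot,\cdot\rangle$ are taken with respect to $\pi$, and $r'=r/(r-1)$. Let $\Pi$ be the projection on the constants and $P^*$ the adjoint of $P$. If $X_n$ has density $f$ with respect to $\pi$, then $X_{n+1}$ has density $P^*f$. The *nontrivial* eigenvalues of $P$ are those other than 1. When only $l$ labelings are given, we take $\varphi_i$ constant and $c_i=0$ for $i>l$.

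If $\lambda=1/\cosh u$ with $u>0$, then

$$h(\lambda)=2u\tanh u=(1-\lambda)\,2u\coth(u/2). \tag{3}$$

So $h$ is continuous and decreasing, and $h(\lambda)\ge4(1-\lambda)$. The Ramanujan bound $\lambda_d=2\sqrt{d-1}/d$ corresponds to $u_d=\frac12\log(d-1)$, which gives $h(\lambda_d)=h_d$.

We use two properties of a chain. The first is that, for some $K$ and some $\rho<1$,

$$\|P^n-\Pi\|_{2\to2}\le K\rho^n\quad\text{for all }n\ge1. \tag{4}$$

For the second, we say that $P$ *spreads at rate* $\kappa$ if there are $r\in(1,2]$, an integer $m\ge1$ and a number $L$ such that

$$\|(P^*)^mf\|_r\le e^{-\kappa m/r'}\|f\|_r+L\|f\|_1\quad\text{for all }f\ge0. \tag{5}$$

We also need a bound for sums. Let $\psi_i:V\to[0,b]$ and $S=\sum_{i=1}^t(\psi_i(X_i)-\mathrm E\psi_i(X_i))$. Fan, Jiang and Sun [5] proved that if $\|P-\Pi\|_{2\to2}\le\lambda<1$, then $\mathrm Ee^{sS}\le\exp\big(\frac{1+\lambda}{1-\lambda}\,s^2tb^2/8\big)$. Under Eq. 4, choose $n_0$ with $K\rho^{n_0}\le1/3$, and apply this to each residue class of times modulo $n_0$. Hölder's inequality gives $\mathrm Ee^{sS}\le\exp(n_0s^2tb^2/4)$, and so

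$$\Pr[S\ge\epsilon t]\le e^{-\epsilon^2t/(n_0b^2)}. \tag{6}$$

Finally, $\mathcal F_n$ is the $\sigma$-field generated by $Y_1,\dots,Y_n$, and $f_n(x)=\Pr[X_n=x\mid\mathcal F_n]/\pi(x)$. In particular $f_0=1$.

## 3 Proof of main result

**Theorem 3.1** *Let $0<\lambda,\lambda_*<1$, and let $P$ be reversible with nontrivial eigenvalues in $[-\lambda_*,\lambda]$. If the labels satisfy Eq. 1 with $\eta<h(\lambda)$, then Eq. 2 holds with a constant $C$ that depends only on $\lambda,\lambda_*,\eta,B$ and $q$.*

The proof rests on three lemmas. The first shows that the chain spreads at every rate below $h(\lambda)$. The second shows that $\|f_n\|_r$ cannot then stay large for long. The third turns this into concentration.

**Lemma 3.2** *Let $P$ be reversible with second largest eigenvalue at most $\lambda\in(0,1)$, and let $0<\kappa<h(\lambda)$. Then Eq. 5 holds with $r,m,L$ depending only on $\lambda$ and $\kappa$.*

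**Proof** Choose $a=1/\cosh u$ in $(\lambda,1)$ with $h(a)>\kappa$. For $1<r<2$, let $\sigma=1-2/r'\in(0,1)$ and $a_r=\cosh(\sigma u)/\cosh u\ge a$. As $r\to1$, the quantity $-r'\log a_r$ tends to $2u\tanh u=h(a)$. We can therefore fix $r$ and $\mu$ with $a_r<\mu<e^{-\kappa/r'}$.

We begin with an inequality of Stroock–Varopoulos type. As a function of $\cosh v$, the quantity $\cosh(\sigma v)$ has slope $\sigma\sinh(\sigma v)/\sinh v$. This slope lies in $[0,1]$ and decreases for $v>0$, so the function is concave. Its tangent at $v=u$ gives numbers $\alpha\in[0,1]$ and $\beta$ with

$$\cosh(\sigma v)\le\alpha\cosh v+\beta\ \text{ for all }v,\qquad \alpha+\beta a=a_r.$$

Taking $v=0$ shows that $\beta\ge0$. Taking $v=\log(s/t)$ and multiplying by $st$ gives

$$\tfrac12\big(s^{1-\sigma}t^{1+\sigma}+s^{1+\sigma}t^{1-\sigma}\big)\le\tfrac\alpha2(s^2+t^2)+\beta st, \tag{7}$$

which extends by continuity to all $s,t\ge0$.

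Let $S\subseteq V$ satisfy $\pi(S)\le a-\lambda$. As in [10], every $g$ supported on $S$ satisfies

$$\langle g,Pg\rangle\le\lambda\|g\|_2^2+(1-\lambda)\langle g,\mathbf 1\rangle^2\le a\|g\|_2^2. \tag{8}$$

Let $w\ge0$ be supported on $S$, and let $g=w^{r/2}$. Then $w(x)^{r-1}w(y)=g(x)^{1-\sigma}g(y)^{1+\sigma}$. Put $s=g(x)$ and $t=g(y)$ in Eq. 7, and average with the symmetric weights $\pi(x)P(x,y)$. This yields

$$\langle w^{r-1},Pw\rangle\le\alpha\|g\|_2^2+\beta\langle g,Pg\rangle\le a_r\|w\|_r^r. \tag{9}$$

The matrix $P_S=(\chi_S(x)P(x,y)\chi_S(y))$ is non-negative and self-adjoint. By Eq. 8, its spectral radius is at most $a<\mu$. For $f\ge0$ we may thus define $w=\sum_{k\ge0}\mu^{-k}P_S^k(\chi_Sf)$, and then $w=\chi_Sf+\mu^{-1}P_Sw$. Take the scalar product of this identity with $w^{r-1}$. Hölder's inequality and Eq. 9 give $(1-a_r/\mu)\|w\|_r\le\|f\|_r$. Since every term of $w$ is non-negative,

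$$\|P_S^m(\chi_Sf)\|_r\le\frac{\mu^m}{1-a_r/\mu}\|f\|_r\le e^{-\kappa m/r'}\|f\|_r \tag{10}$$

for a large enough $m$, which does not depend on $S$ or $P$.

Now let $\|f\|_1=1$ and $L=(m+1)/(a-\lambda)$. Let $S$ be the set of states where at least one of $f,Pf,\dots,P^mf$ exceeds $L$. By Markov's inequality, $\pi(S)\le a-\lambda$. We have $P^kf\le P_S^k(\chi_Sf)+L$ for $0\le k\le m$. Indeed, this holds outside $S$ by definition, and on $S$ it follows by applying $P$ to the inequality for $k-1$. The case $k=m$ and Eq. 10 give Eq. 5. $\Box$

Given $r$, $m$ and a number $M\ge1$, call a time $n$ *good* if $m$ divides $n$ and $\|f_n\|_r\le M$. Time 0 is good, and whether $n$ is good is determined by $\mathcal F_n$.

**Lemma 3.3** *Assume Eqs. 1, 4 and 5 with $\eta<\kappa$. There are $M$, $D$ and $\theta<1$, depending only on $q$ and the constants in these equations, such that the following hold whenever $n$ is good and $j\ge1$.*

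*(i) If $n+\tau$ is the next good time, then $\Pr[\tau\ge j\mid\mathcal F_n]\le D\theta^j$.*

*(ii) If $\psi$ is a function of $(Y_i)_{i\ge n+j}$ with $|\psi|\le1$, then $|\mathrm E[\psi\mid\mathcal F_n]-\mathrm E\psi|\le D\theta^j$.*

**Proof** Fix $\eta<\eta'<\kappa'<\kappa$, and choose $M\ge1$ with $e^{-\kappa m/r'}+L/M\le e^{-\kappa'm/r'}$. By Eq. 5,

$$\|(P^*)^mg\|_r^r\le e^{-\kappa'm(r-1)}\|g\|_r^r\quad\text{if }g\ge0\text{ and }\|g\|_r>M\|g\|_1. \tag{11}$$

Condition on a value of $(Y_1,\dots,Y_n)$ for which $n$ is good. For a word $y$ of length $jm$, let

$$g_y(x)=\Pr[(Y_{n+1},\dots,Y_{n+jm})=y,\ X_{n+jm}=x\mid\mathcal F_n]/\pi(x).$$

Then $\|g_y\|_1$ is the conditional probability of $y$, and $f_{n+jm}=g_y/\|g_y\|_1$ when $y$ occurs. The functions $g_{yz}$, for $z\in[q]^m$, are non-negative and add up to $(P^*)^mg_y$. Hence

$$\sum_z\|g_{yz}\|_r^r\le\|(P^*)^mg_y\|_r^r. \tag{12}$$

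Let $U_j$ be the set of words of length $jm$ and positive probability on which $\tau>jm$. Every $y\in U_j$ has $\|g_y\|_r>M\|g_y\|_1$. Since $P^*$ contracts $L^r$, Eq. 12 gives $\sum_{y\in U_1}\|g_y\|_r^r\le M^r$. By Eqs. 11 and 12 and induction,

$$\sum_{y\in U_j}\|g_y\|_1^r\le M^{-r}\sum_{y\in U_j}\|g_y\|_r^r\le e^{-\kappa'(j-1)m(r-1)}. \tag{13}$$

We next show that a small set of words carries most of the probability. Choose $\epsilon>0$ with $\eta-\log(1-\epsilon)<\eta'$, and let

$$\psi_i(k)=-\log\big((1-\epsilon)\Pr[Y_i=k]+\epsilon/q\big),\qquad k\in[q],$$

where the probability is unconditional. Then $0\le\psi_i\le\log(q/\epsilon)$ and $\mathrm E\psi_i(Y_i)\le H(Y_i)-\log(1-\epsilon)$. Let $T$ be the set of words $y$ of length $jm$ with $\sum_i\psi_{n+i}(y_i)\le\eta'jm$. Since $\sum_ke^{-\psi_i(k)}=1$, we have $|T|\le e^{\eta'jm}$.

By Eqs. 1 and 6, the unconditional probability $p_j$ that $(Y_{n+1},\dots,Y_{n+jm})\notin T$ decays exponentially in $j$, uniformly in $n$. The conditional law of $(X_i)_{i\ge n}$ has density $f_n(X_n)$ with respect to the unconditional law. Applying Hölder's inequality twice, with Eq. 13 for the words in $T$, we get

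$$\Pr[\tau>jm\mid\mathcal F_n]\le\sum_{y\in U_j\cap T}\|g_y\|_1+Mp_j^{1/r'}\le e^{(\eta'j-\kappa'(j-1))m/r'}+Mp_j^{1/r'}.$$

Since $\eta'<\kappa'$, this proves (i).

For (ii), let $\Psi(x)=\mathrm E[\psi\mid X_{n+j}=x]$ and $g=(P^j-\Pi)\Psi$. Then $\|g\|_\infty\le2$ and $\|g\|_2\le K\rho^j$. Since $r'\ge2$,

$$|\mathrm E[\psi\mid\mathcal F_n]-\mathrm E\psi|=|\langle f_n,g\rangle|\le M\|g\|_{r'}\le2M(K\rho^j)^{2/r'}.\qquad\Box$$

The proof of the last lemma adapts that of Dedecker and Gouëzel [4].

**Lemma 3.4** *Properties (i) and (ii) of Lemma 3.3 imply that $\mathrm Ee^{F-\mathrm EF}\le\exp(C_0\sum_ic_i^2)$, where $C_0$ depends only on $D$ and $\theta$.*

**Proof** Let $Y'$ be an independent copy of $Y$, and set

$$\Phi_n=\mathrm E[F\mid\mathcal F_n],\qquad\Gamma_n=\mathrm E[F(Y_1,\dots,Y_n,Y'_{n+1},\dots,Y'_l)\mid\mathcal F_n].$$

Both equal $F$ for $n\ge l$, and $|\Gamma_n-\Gamma_{n-1}|\le c_n$.

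Fix the first $n$ arguments of $F$, and replace the others by the label 1, one at a time from left to right. This writes $F$ as a constant plus a telescoping sum. The $j$th term is bounded by $c_{n+j}$ and depends only on the arguments from $n+j$ on. By (ii), at a good time $n$,

$$|\Phi_n-\Gamma_n|\le b_n:=\sum_{j\ge1}D\theta^jc_{n+j}. \tag{14}$$

Let $\bar c_i=c_i+b_i$, where $c_0=0$, and let $D_1=1+D/(1-\theta)$. Then $\max\bar c_i\le D_1\max c_i$ and $\sum\bar c_i^2\le D_1^2\sum c_i^2$.

Choose $\Lambda>0$ with $\theta e^{D_1\Lambda}<1$, and suppose first that every $c_i$ is at most $\Lambda$. Let $n$ be good and $\Delta=\Phi_{n+\tau}-\Phi_n$. Optional stopping gives $\mathrm E[\Delta\mid\mathcal F_n]=0$, and Eq. 14 gives $|\Delta|\le\sum_{i=0}^\tau\bar c_{n+i}$. We use $e^x\le1+x+x^2e^{|x|}$, the Cauchy–Schwarz inequality and (i) to obtain $\mathrm E[e^\Delta\mid\mathcal F_n]\le e^{v_n}$, where

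$$v_n=\sum_{j\ge1}D\theta^je^{D_1\Lambda(j+1)}(j+1)\sum_{i=0}^j\bar c_{n+i}^2.$$

The numbers $v_n$ are deterministic, and $\sum_nv_n\le C_1\sum c_i^2$ with $C_1$ depending only on $D$ and $\theta$. If $0=n_0<n_1<\cdots$ are the good times, then $\exp(\Phi_{n_k}-\Phi_0-\sum_{i<k}v_{n_i})$ is a supermartingale. The $n_i$ are distinct and $n_l\ge l$, so $\mathrm Ee^{F-\mathrm EF}\le\exp(\sum_nv_n)$.

In general, fix to the label 1 every argument with $c_i>\Lambda$. This changes $F$ by at most $\sum_{c_i>\Lambda}c_i\le\Lambda^{-1}\sum c_i^2$, and the previous case applies to the new function. We can take $C_0=C_1+2/\Lambda$. $\Box$

Theorem 3.1 now follows. Eq. 4 holds with $K=1$ and $\rho=\max(\lambda,\lambda_*)$. Lemma 3.2 gives Eq. 5 with $\kappa=(\eta+h(\lambda))/2$. Lemmas 3.3 and 3.4, applied to $sF$, give $\mathrm Ee^{s(F-\mathrm EF)}\le\exp(C_0s^2\sum c_i^2)$ for all $s>0$. Markov's inequality yields Eq. 2 with $C=4C_0$. $\Box$

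Since $h(0.83)>0.70>\log2$, the theorem covers the visits to arbitrary sets when $\lambda\le0.83$. This includes all non-bipartite Ramanujan graphs of degree at least 5. For any $\lambda$, it covers the visits to a set $A$ with $H(\chi_A(X_1))<4(1-\lambda)$.

If $X_1$ has a distribution $\nu$ other than $\pi$, the Cauchy–Schwarz inequality gives Eq. 2 with $2C$ in place of $C$ and a prefactor $\sqrt{\sum_x\nu(x)^2/\pi(x)}$. The deviation is still measured from the stationary mean.

Unlike the bound of [10], the theorem needs a condition on the smallest eigenvalue. If $A$ is one side of a complete bipartite graph and $l$ is even, then $\sum_{i\le l}(-1)^i\chi_A(X_i)$ equals $\pm l/2$ with equal probabilities.

## 4 Other bounds

Only Lemma 3.2 used reversibility. Without it we obtain a smaller threshold.

**Theorem 4.1** *Let $0<\lambda<1$, and suppose that $\|P^n-\Pi\|_{2\to2}\le K\lambda^n$ for all $n\ge 1$. If Eq. 1 holds with $\eta<2\log(1/\lambda)$, then Eq. 2 holds with $C$ depending only on $K,\lambda,\eta,B$ and $q$.*

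**Proof** We have $\|(P^*)^mf\|_2\le K\lambda^m\|f\|_2+\|f\|_1$. For any $\kappa<2\log(1/\lambda)$, this gives Eq. 5 with $r=2$ once $m$ is large. Apply Lemmas 3.3 and 3.4. $\Box$

Kahale's exponent tends to Chernoff's as the second eigenvalue tends to 0. Similarly, our constant can be made to tend to McDiarmid's value $1/2$.

**Theorem 4.2** *For every $q$ and $\epsilon>0$ there is a $\lambda>0$ with the following property. If $\|P-\Pi\|_{2\to2}\le\lambda$, then Eq. 2 holds with $C=1/2+\epsilon$ for all labelings with $q$ labels.*

**Proof** Define good times using $r=2$, $m=1$ and $M=\lambda^{-1/2}$. Let $\theta=\sqrt{2q\lambda}$, which we may assume is at most $1/2$. We have $\|P^*g\|_2^2\le\lambda^2\|g\|_2^2+\|g\|_1^2$. This is at most 2 for a density with $\|g\|_2\le M$, and at most $2\lambda\|g\|_2^2$ when $\|g\|_2>M\|g\|_1$. The derivation of Eq. 13 now gives $\sum_{y\in U_j}\|g_y\|_1^2\le(2\lambda)^j$. As there are $q^j$ words, $\Pr[\tau>j\mid\mathcal F_n]\le\theta^j$. Property (ii) holds with the bound $M\lambda^j\le\theta^j$, so Eq. 14 holds with $D=1$.

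Fix a large $\Lambda$, and suppose that every $c_i$ is at most $\Lambda$. Let $n$ be good. In this paragraph all expectations are conditional on $\mathcal F_n$. Write $\Delta=\Delta_0+W-\mathrm EW$, where $\Delta_0=\Gamma_{n+1}-\mathrm E\Gamma_{n+1}$ and $W=\Phi_{n+\tau}-\Gamma_{n+1}$. We have $|W|\le b_{n+1}$ if $\tau=1$, and $|W|\le\sum_{i=1}^\tau\bar c_{n+i}$ always. Hence

$$\mathrm E[W^2e^{|W|}]\le\omega_n:=e^\Lambda b_{n+1}^2+\sum_{j\ge2}\theta^{j-1}e^{2\Lambda j}j\sum_{i=1}^j\bar c_{n+i}^2.$$

For fixed $\Lambda$, we have $\sum_n\omega_n=O(\theta)\sum c_i^2$ as $\theta\to0$. The variable $\Delta_0$ ranges over an interval of length at most $c_{n+1}$. So $|e^{\Delta_0}-1|\le e^\Lambda c_{n+1}$, and by Hoeffding's lemma $\alpha=\mathrm Ee^{\Delta_0}$ lies between 1 and $e^{c_{n+1}^2/8}$. Therefore

$$\mathrm Ee^{\Delta_0+W}\le\mathrm E\big[e^{\Delta_0}(1+W+W^2e^{|W|})\big]\le\alpha\big(1+\mathrm EW+2e^\Lambda c_{n+1}\sqrt{\omega_n}+e^\Lambda\omega_n\big).$$

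The proof of Lemma 3.4 thus applies with $v_n=c_{n+1}^2/8+2e^\Lambda c_{n+1}\sqrt{\omega_n}+e^\Lambda\omega_n$. It gives $C_0=1/8+O(\sqrt\theta)+2/\Lambda$, where the implied constant depends on $\Lambda$. Choose $\Lambda$ large and then $\lambda$ small. $\Box$

Below the threshold, the labels also forget their past in bounded time, even when the chain itself needs of order $\log N$ steps.

**Theorem 4.3** *Under the hypotheses of Theorem 3.1 or Theorem 4.1, the joint law of $(Y_1,\dots,Y_n)$ and $(Y_{n+k},\dots,Y_l)$ is within total variation distance $D'\theta^{k/2}$ of the product of their laws. The constants $D'$ and $\theta<1$ depend on the same parameters as $C$.*

**Proof** Let $n'$ be the first good time with $n'\ge n$. Summing (i) over the possible values of the preceding good time gives $\Pr[n'>n+k/2]\le\sum_{j>k/2}D\theta^j$. On the event $n'=i\le n+k/2$, property (ii) shows that the law of $(Y_{n+k},\dots,Y_l)$ given $\mathcal F_i$ is within $D\theta^{k/2}$ of its unconditional law. Since $\mathcal F_n\subseteq\mathcal F_i$, averaging proves the claim. $\Box$

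### 4.1 An application to non-backtracking walks

Fix $d\ge3$, and let $P_G$ be the matrix of the simple random walk on a graph $G$. A sequence of connected $d$-regular graphs is *nearly Ramanujan* if the nontrivial eigenvalues of $P_G$ are at most $\lambda_d+o(1)$ in absolute value.

The non-backtracking walk is the chain on directed edges that moves from $(x,y)$ to a uniform $(y,z)$ with $z\ne x$. By [13, Proposition 3.1], $d-1$ times its transition matrix is unitarily similar to a block diagonal matrix. One block is the scalar $d-1$. The others are scalars $\pm1$, or triangular $2\times2$ blocks with entries of size $O(d)$. The diagonal entries of each $2\times2$ block are the roots of $x^2-d\mu x+d-1$, for a nontrivial eigenvalue $\mu$ of $P_G$.

For a nearly Ramanujan sequence, these roots have modulus at most $\sqrt{d-1}+o(1)$. Theorem 4.1 therefore applies to its large graphs with any $\lambda\in((d-1)^{-1/2},1)$. We conclude that Eq. 2 holds for the non-backtracking walk, with $C$ independent of the size of the graph, whenever $\eta<\log(d-1)$.

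## 5 Tightness of bounds

In this section $N$ is the number of vertices of a $d$-regular graph, $d\ge3$, and $N\to\infty$. A sequence of such graphs is *tree-like* if, for some $c_0>0$, the ball of radius $R=c_0\log N$ induces a tree around all but $o(N)$ vertices. Graphs of logarithmic girth, such as the Ramanujan graphs of [14], are tree-like. It is standard that random regular graphs are tree-like, and they are nearly Ramanujan by Friedman's theorem [6]. So sequences with both properties exist for every $d$.

We say that *concentration fails* if there are constants $q$ and $c>0$ such that, for all large $N$, there are $l=\Theta(\log N)$, labelings with $q$ labels, and a function $F$ with differences 1 satisfying $\operatorname{Var}F\ge cl^2$. Eq. 2 implies $\operatorname{Var}F\le2Cl$, so this forces $C=\Omega(\log N)$.

**Theorem 5.1** *On a tree-like sequence of $d$-regular graphs, concentration fails in both of the following cases, with labelings that depend on time.*

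*(a) The chain is $(1-\delta)I+\delta P_G$ with $0<\delta\le1$, and the labels satisfy Eq. 1 with any prescribed $\eta>\delta h_d$ and $B=\log q$.*

*(b) The chain is the non-backtracking walk, and each $Y_i$ has law $p+o(1)$, for any prescribed finite distribution $p$ with $H(p)>\log(d-1)$.*

We will show that random labels determine the trajectory approximately, even after a small fraction of them are changed. This is the random coding argument that underlies tree codes [19]. A minimum hash [2] then extracts from the trajectory one bit that survives such changes.

Let $(Z_t)$ be a stationary chain with matrix $Q$ on a state space $\Omega$, of one of two kinds. Either $Q=\sum_ka_kP_G^k$, where $(a_k)$ is a fixed distribution with finite positive mean, or $Z$ is the non-backtracking walk. In both cases $Q$ is doubly stochastic. For a sequence of states $z_t$, we write $x_t$ for the corresponding vertices, taking the head of a directed edge.

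The walk lifts to the $d$-regular tree. Let $\eta_0<\infty$ be the entropy of one step of the lifted walk. Let $v\in(0,1)$ be smaller than its speed, and let the integer $m$ exceed the mean number of edges it traverses per step. Put $w=\lfloor R/(4m)\rfloor$ and $s=\lfloor vw/(100m)\rfloor$. Fix $\epsilon>0$, and let $n>w$ with $n=O(\log N)$. Thus $s$, $w$ and $n$ are all of order $\log N$.

Call $z\in\Omega^n$ *admissible* if $\operatorname{dist}(x_a,x_b)\le m\max(b-a,s)$ for all $a<b$, and

$$\prod_{t=a}^{b-1}Q(z_t,z_{t+1})\ge e^{-(\eta_0+\epsilon)(b-a)}\quad\text{whenever }b-a\ge s. \tag{15}$$

Each $-\log Q(Z_t,Z_{t+1})$ is at most the corresponding quantity for the lifted walk, and the latter are i.i.d. with mean $\eta_0$. Apply the strong law of large numbers to them and to the numbers of edges traversed. It follows that $Z=(Z_1,\dots,Z_n)$ is admissible with probability $1-o(1)$.

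Given labelings, the *word* of $z$ is $(\varphi_t(z_t))_{t\le n}$. Call $z$ *$\gamma$-locked* if the following holds for every admissible $z'$ whose word differs from that of $z$ in at most $\gamma n$ places: each interval of $s$ times contains a $t$ with $z'_t=z_t$.

**Lemma 5.2** *Fix $\gamma>0$. Suppose that the labelings are random and independent of $Z$, and that $Z$ is $\gamma$-locked with probability $1-o(1)$. Then, for large $N$, some choice of the labelings admits a function $F$ of the word of $Z$ with differences 1 and $\operatorname{Var}F\ge\gamma^2n^2/5$. The choice can be made within any event of probability $1-o(1)$.*

**Proof** Give each vertex an independent uniform value in $[0,1]$ and an independent uniform sign. Suppose that $z$ is admissible and that the ball of radius $R$ around $x_1$ is a tree. Let $x^*(z)$ be the vertex of smallest value on the shortest path $[x_1,x_{w+1}]$. Call such a $z$ *regular* if it is $\gamma$-locked and $x^*(z)$ is at distance more than $2ms$ from both ends of this path.

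With probability $1-o(1)$, the first $w$ steps of $Z$ stay in such a tree, and the path has length at least $vw$. The vertex $x^*(Z)$ is uniform on the path, and at most $4ms+2\le vw/25+2$ vertices are too close to an end. So $Z$ is regular with probability at least $0.96-o(1)$.

Let $z$ and $z'$ be regular, with words that differ in at most $\gamma n$ places. They meet within $s$ steps of time 1 and within $s$ steps of time $w+1$. Hence $\operatorname{dist}(x_1,x_1')$ and $\operatorname{dist}(x_{w+1},x'_{w+1})$ are at most $2ms$. The paths $[x_1,x_1']$, $[x_1',x'_{w+1}]$ and $[x'_{w+1},x_{w+1}]$ lie in the tree around $x_1$, so their union contains $[x_1,x_{w+1}]$. It follows that $x^*(z)$ lies on $[x'_1,x'_{w+1}]$. Symmetrically, $x^*(z')$ lies on $[x_1,x_{w+1}]$. Since the values are almost surely distinct, $x^*(z)=x^*(z')$.

Now take two independent trajectories. Their vertices $x^*$ can coincide only if they start within distance $2mw\le R/2$ of each other. This has probability $o(1)$, because $(d-1)^R=O(N)$. Regularity does not depend on the signs. Hence, with probability at least $0.92/4-o(1)$, both trajectories are regular, the first $x^*$ has sign $+$, and the second has sign $-$.

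Let $E_\pm$ be the event that $Z$ is regular and $x^*(Z)$ has sign $\pm$. We can fix labelings in the prescribed event, together with values and signs, so that $\Pr[E_+]\Pr[E_-]\ge1/5$. Let $F$ be the Hamming distance to the set of words arising in $E_-$. Then $F=0$ on $E_-$ and $F>\gamma n$ on $E_+$. Therefore $\operatorname{Var}F\ge\Pr[E_+]\Pr[E_-]\gamma^2n^2$. $\Box$

**Lemma 5.3** *Let $p$ be a finite distribution with $H(p)>\eta_0$, and let all the labels $\varphi_t(z)$, for $t\le n$ and $z\in\Omega$, be independent with law $p$. For suitable $\epsilon$, $n$ and fixed $\gamma>0$, the trajectory $Z$ is $\gamma$-locked with probability $1-o(1)$.*

**Proof** Let $\epsilon=(H(p)-\eta_0)/4$ and $n=\max(w+1,\lceil\epsilon^{-1}\log|\Omega|\rceil)$. The labels $Y_t=\varphi_t(Z_t)$ are i.i.d. with law $p$. So, with probability $1-o(1)$, we have $\prod_{t\in J}p(Y_t)\le e^{-(\eta_0+3\epsilon)|J|}$ for every interval $J$ with $|J|\ge s$. Condition on $Z$ and on such a $Y$.

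If $Z$ is not $\gamma$-locked, let $z'$ witness this. Then there is a maximal interval $J$ on which $z'_t\ne Z_t$, with $|J|\ge s$. We count the possible restrictions of $z'$ to $J$. If $J\ne[1,n]$, then $z'$ agrees with $Z$ at a time adjacent to $J$. Since $Q$ is doubly stochastic, Eq. 15 leaves at most $e^{(\eta_0+\epsilon)|J|}$ possibilities. If $J=[1,n]$, there are at most $|\Omega|e^{(\eta_0+\epsilon)n}\le e^{(\eta_0+2\epsilon)|J|}$.

For each possibility, the labels $\varphi_t(z'_t)$, $t\in J$, are still independent with law $p$. Let $p_{\min}$ be the least positive value of $p$. These labels agree with $Y$ in all but $\gamma n$ places with probability at most

$$\sum_{k\le\gamma n}\binom nk\,p_{\min}^{-\gamma n}\,e^{-(\eta_0+3\epsilon)|J|}.$$

The total probability is thus at most $n^2e^{-\epsilon s}p_{\min}^{-\gamma n}\sum_{k\le\gamma n}\binom nk$. Since $s=\Theta(n)$, this tends to 0 when $\gamma$ is small. $\Box$

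**Proof of Theorem 5.1** For (b), we have $\eta_0=\log(d-1)$. By Hoeffding's inequality, with probability $1-o(1)$ the label frequencies of every $\varphi_t$ are within $N^{-1/3}$ of $p$. Apply Lemmas 5.3 and 5.2.

For (a), let $Q=((1-\delta)I+\delta P_G)^k$. The distance travelled in one lifted step of $Q$ takes at most $k+1$ values, and has mean $k(\delta(d-2)/d+o(1))$ as $k\to\infty$. A sphere of radius $j$ has at most $2(d-1)^j$ vertices. Hence $\eta_0\le k(\delta h_d+o(1))$, and we can fix $k$ and $q$ with $\eta_0<\log q\le\eta k$.

Apply the two lemmas to $Z_t=X_{kt}$, with $p$ uniform on $[q]$. Use the resulting labelings at the multiples of $k$, and constant labelings at all other times. Then Eq. 1 holds with $B=\log q$, and concentration fails with $l=kn$. $\Box$

**Corollary 5.4** *Allow labelings that depend on time.*

*(a) On a nearly Ramanujan tree-like sequence, Eq. 2 holds for the simple random walk, with $C$ independent of $N$, for every $\eta<h_d$ and all $B,q$. For every $\eta>h_d$, it fails for some $B,q$. The same is true of the non-backtracking walk, with $\log(d-1)$ in place of $h_d$.*

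*(b) For every $\lambda\in(0,1)$, the conclusion of Theorem 3.1 is false for $\lambda_*=\lambda$, $\eta=1.016\,h(\lambda)$ and some $B,q$.*

**Proof** Part (a) combines Theorem 3.1, the continuity of $h$, Section 4.1 and Theorem 5.1.

For (b), write $\lambda=1/\cosh u$, and choose $d\ge3$ with $u_{d-1}\le u<u_d$. Then $\delta_0=(1-\lambda)/(1-\lambda_d)<1$. Take a nearly Ramanujan tree-like sequence of degree $d$. For $\delta_0<\delta\le1$ and large $N$, the nontrivial eigenvalues of $(1-\delta)I+\delta P_G$ lie in $[-\lambda,\lambda]$. By Theorem 5.1(a), it suffices to show that $\delta_0h_d<1.016\,h(\lambda)$.

The logarithmic derivative of $u\coth(u/2)$ is $1/u-1/\sinh u\le u/6$. Also, the derivative of $\log^2x$ is at most $2/e$. By Eq. 3,

$$\log\frac{\delta_0h_d}{h(\lambda)}\le\frac{u_d^2-u_{d-1}^2}{12}=\frac{\log^2(d-1)-\log^2(d-2)}{48}\le\frac1{24e}<\log1.016.\qquad\Box$$

Finally, we show that a restriction on $\lambda$ is needed even for a single set that does not change with time.

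**Theorem 5.5** *There are $\lambda<1$ and $c>0$ such that, for arbitrarily large $l$, there are a finite reversible chain with nontrivial eigenvalues in $[0,\lambda]$, a set $A$, and a function $F$ of $(\chi_A(X_1),\dots,\chi_A(X_l))$ with differences 1 and $\operatorname{Var}F\ge cl^2$.*

**Proof** Take a nearly Ramanujan tree-like sequence. Let $Q=e^{P_G-I}$, $\epsilon=1$ and $n=w+1$. We first use one uniformly random labeling $\varphi$ of the vertices by $[q]$, the same at all times.

The lifted walk is transient. By the ergodic theorem, the times at which it visits a vertex for the last time have positive density. Its first $w$ steps project injectively to the graph with probability $1-o(1)$. So there is a $\nu>0$ such that, with probability $1-o(1)$, $Z$ visits at least $\nu s$ distinct vertices in every interval of $s$ times. Condition on such a $Z$, and fix $\gamma>0$ with $\gamma n\le\nu s/2$.

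Consider an admissible $z'$, an interval $J$ of $s$ times on which $z'_t\ne Z_t$, and a set of at most $\gamma n$ exceptional times. The pairs $\{z'_t,Z_t\}$ at the other times of $J$ form a graph without loops that covers at least $\nu s/2$ vertices. This graph contains a forest with at least $\nu s/4$ edges. Hence $\varphi(z'_t)=\varphi(Z_t)$ at all these times with probability at most $q^{-\nu s/4}$.

By Eq. 15, there are at most $Ne^{(\eta_0+1)n}\cdot n\cdot2^n=e^{O(s)}$ choices in all. So $Z$ is $\gamma$-locked with probability $1-o(1)$ if the constant $q$ is large. Lemma 5.2 gives $\varphi$ and a function $F_0$ of $(\varphi(Z_t))_{t\le n}$ with differences 1 and variance at least $\gamma^2n^2/5$.

We now encode the labels by visits to one set. Consider the chain on pairs $(x,j)$, where the vertex $x$ moves according to $e^{(P_G-I)/k^2}$ and $j$ is drawn afresh from $[q]$ at each step. It is reversible, and its nontrivial eigenvalues lie in $[0,\lambda]$ for some $\lambda<1$ independent of $N$. Let $A=\{(x,j):j\le\varphi(x)\}$.

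Cut $l=k^2n$ steps into $n$ blocks of length $k^2$. The vertices at the starts of the blocks form the chain $Z$. Estimate $\varphi(Z_t)$ by taking the fraction of the first $k$ steps of block $t$ spent in $A$, multiplying by $q$, and rounding to the nearest element of $[q]$. The vertex moves during these steps with probability at most $1/k$. By Hoeffding's inequality, the estimate is therefore wrong with probability at most $\zeta=1/k+2e^{-k/(2q^2)}$.

Let $F$ be $F_0$ applied to the estimates. Each step affects at most one estimate, so $F$ has differences 1. Moreover $\mathrm E(F-F_0)^2\le\zeta n^2$. The standard deviation of $F$ is thus at least $(\gamma/\sqrt5-\sqrt\zeta)n$. For a large constant $k$, this is of order $l$. $\Box$

## 6 Conclusion

A two-sided spectral gap controls every Lipschitz statistic of the labels, independently of the number of states, as long as the labels carry less entropy than the chain is forced to produce. On tree-like nearly Ramanujan graphs we found the exact point at which this stops being true.

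The examples that attain $h_d$ use labelings that vary with time. For a single fixed set, we have shown only that the critical value of $\lambda$ lies in $[0.83,1)$, and it would be interesting to determine it. We also leave open the case $\eta=h(\lambda)$, the growth of $C$ near the threshold, and whether $h(\lambda)$ is exact between the Ramanujan values.
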